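\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pk}{\mathcal P_k}
\newcommand{\Sa}{\mathcal S_\alpha}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\title{\bfseries Polynomial Extrapolation:\\ Density Caps and Minimax Transfer Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A polynomial fitted on part of a population can be evaluated on all of it. How many directions can such a sample nearly hide, and how much risk do they add? We answer both questions for polynomials of any fixed degree $k$ in $d$ variables, when the source has density at most $1/\alpha$ relative to a Gaussian target and may vanish on most of it. The transfer inequality of Kalavasis, Zadik and Zampetakis gives a target risk of order $\sigma^2d^k\alpha^{-2k}/n$. We prove that the minimax risk has order $\sigma^2(d^k+\alpha^{-2k})/n$. Ordinary least squares attains it once $n$ exceeds a constant multiple of the number $D$ of coefficients. When $n/D\to\infty$, the worst source has the same leading risk $\sigma^2D/n$ as an unshifted sample exactly when $\alpha\sqrt d\to\infty$. We also find the worst-case rate for polynomial models of every smaller dimension, and extend the rate to smoothed log-concave targets with bounded Poincar\'e constant. The proof starts from Zeng's observation that a density cap limits a determinant. We prove such a limit for the Jacobians of bounded polynomial maps and apply it once per degree.
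\end{abstract}

\section{Error Amplification and Statistical Risk for Polynomial Extrapolation}\label{sec:intro}
Training inputs often come from a selected part of the population on which a predictor will be used. Reweighting cannot restore a region that was never sampled, so a guarantee must come from the form of the regression function. We study low-degree polynomials. One measure of difficulty is the largest factor by which a source error can grow on the target. Another is the target error caused by label noise. They turn out to depend on the selection in very different ways.

Let $Q$ be the target law on $\R^d$. The main case is the standard Gaussian $\gamma$, to which an affine change of variables reduces every nondegenerate Gaussian. For $0<\alpha\le1/2$, the admissible sources are
\[
 \Sa=\{P:\ dP/dQ\le1/\alpha\}.
\]
This class contains $Q$ conditioned on any set of mass at least $\alpha$. Write $\Pk$ for the real polynomials of degree at most $k\ge1$, and $D=\binom{d+k}{k}$ for its dimension. We observe $n$ independent pairs
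\[
 X_i\sim P,\qquad Y_i=p(X_i)+\xi_i,\qquad \xi_i\sim N(0,\sigma^2)\text{ independent of }X_i,
\]
where $p$ lies in a known subspace $V\subseteq\Pk$. The minimax transfer risk is
\begin{equation}\label{eq:minimax}
 \mathfrak M_n(V)=\inf_{\hat p}\ \sup_{P\in\Sa}\ \sup_{p\in V}\ \E\|\hat p-p\|_{L^2(Q)}^2 .
\end{equation}
Constants $c,C$ are positive and absolute. Constants $c_k,C_k$, and those in $\asymp_k$ and $O_k$, depend only on $k$. They may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F,\|\cdot\|_{\op},\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

\paragraph{What is already known about transfer without coverage?}
Much of the minimax theory of covariate shift asks the source to cover the target, through a likelihood ratio \citep{ma}, a transfer exponent \citep{kpotufe} or a transfer function \citep{zamolodtchikov}. \citet{kzz} showed that for polynomials it suffices to bound the opposite ratio. For log-concave $Q$, their transfer inequality gives
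\begin{equation}\label{eq:kzz}
 \E_Qp^2\le(Ck/\alpha)^{2k}\,\E_Pp^2\qquad(p\in\Pk,\ P\in\Sa).
\end{equation}
It rests on the anticoncentration theorem of \citet{cw}, which plays the same role in truncated statistics \citep{dgtz,lmz}. Applied to a source risk of order $\sigma^2D/n$, it gives a target risk of order $\sigma^2d^k\alpha^{-2k}/n$. The power of $\alpha$ in \eqref{eq:kzz} cannot be lowered.

For a \emph{given} source, the optimal risk is known to be governed by the trace of an inverse design matrix \citep{mourtada,pathak,ge}. These results leave the size of that trace over $\Sa$ undetermined. For $k=1$, the covariance estimates of \citet[Lemma~6]{dgtz} determine it up to logarithms. For general $k$ we know of no bound on \eqref{eq:minimax} better than the product above.

\paragraph{How many directions can be weak at once?}
Let $0<\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of the form $\E_Pp^2$ relative to $\E_Qp^2$ on $\Pk$. Inequality \eqref{eq:kzz} bounds $1/\lambda_1$. Noise spreads over all directions of the model, so we need the sums
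\[
 H_m(P)=\sum_{i=1}^m\frac1{\lambda_i}\qquad(1\le m\le D).
\]
Theorem~\ref{thm:profile} shows that, for a Gaussian target and every $m$, the largest possible value has order
\begin{equation}\label{eq:psi}
 \Psi_m(\alpha)=\sum_{s=0}^k\alpha^{-2(k-s)}\min\{m,d^s\}.
\end{equation}
The two ends of this formula are $\Psi_1\asymp_k\alpha^{-2k}$ and $\Psi_D\asymp_k d^k+\alpha^{-2k}$.

\paragraph{How much risk does the worst source add?}
Theorem~\ref{thm:risk} converts these sums into risks. For a Gaussian target and $n\ge C_kD$,
\[
 \mathfrak M_n(\Pk)\asymp_k\frac{\sigma^2(d^k+\alpha^{-2k})}{n}.
\]
The costs of dimension and selection add, with no logarithmic factor. At $\alpha=d^{-1/2}$ the earlier bound has order $\sigma^2d^{2k}/n$, and the minimax risk has order $\sigma^2d^k/n$.

\paragraph{A slab can nearly hide a polynomial and leave the leading risk unchanged.}
Condition $\gamma$ on the slab $|x_1|\le t$ of mass $\alpha$, so that $t\asymp\alpha$. The mean square of $x_1^k$ falls by a factor of order $\alpha^{2k}$. More generally, multiplying $x_1^j$ by polynomials of degree $k-j$ in the other coordinates gives about $d^{k-j}$ directions with eigenvalue $O_k(\alpha^{2j})$. The weaker a group of directions is, the smaller it is. At $\alpha=d^{-1/4}$, one error is amplified by a factor of order $d^{k/2}$, yet these groups together contribute only $\sum_{j\ge1}d^{k-j}\alpha^{-2j}=o(D)$. Our task is to show that no source, however irregular, is worse than the slab by more than a constant factor.

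Section~\ref{sec:cap} introduces the determinant bound behind this fact. Section~\ref{sec:profile} estimates the eigenvalues, and Section~\ref{sec:risk} passes to finite samples. Section~\ref{sec:discussion} discusses the assumptions. The appendices contain the full proofs.

\section{What Does a Density Cap Limit?}\label{sec:cap}
In a study of orthogonalized gradient updates, \citet[Thm.~3.1]{zeng} determined, up to constants, the least density cap under which the uniform law on the sphere can be reweighted to a given second moment. Normalize that moment to a matrix $T$ of trace $d$. One half of Zeng's theorem says that a cap of $1/\alpha$ forces
\[
 \det T\ge\alpha^2 .
\]
Thus all weak directions draw on one multiplicative budget. Zeng also contrasts the large effect of one weak direction on a product with its small effect on an average. This is the idea we use.

\paragraph{A bound on a product gives an additive bound on a sum.}
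Let $t_i$ be the eigenvalues of $T$ and put $u_i=t_i-1-\log t_i\ge0$. Then $\sum_iu_i=-\log\det T$ and $1/t_i\le e^{1+u_i}$. Since $\sum_i(e^{u_i}-1)\le e^{\sum_iu_i}-1$,
\[
 \tr T^{-1}\le e\,(d-1+\alpha^{-2}).
\]
This is the desired form for linear functions. The calculation cannot be repeated for the moment matrix of $\Pk$ when $k\ge2$. The slab already has about $d^{k-1}$ eigenvalues of size $O(\alpha^2)$, and their product is exponentially small.

\paragraph{The budget survives in the Jacobian.}
Consider a polynomial map $W$ that is bounded on a set of mass $\alpha$. On the slab it may have many coordinates of the form $x_1q(x)/t$, but their large derivatives all point along $e_1$. Its Jacobian therefore has few large singular values. The next result says this for every set. Call a map \emph{$S$-bounded} if it takes values in a Euclidean space, has coordinates of degree at most $k$, and has norm at most one on $S$. For a matrix $J$ with singular values $s_1\ge s_2\ge\cdots$, put $\tau_i(J)=(\sum_{j\ge i}s_j^2)^{1/2}$.

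\begin{proposition}[Determinant bound for Jacobians]\label{prop:jac}
Let $Q$ be the law of $Z+g$, where $g\sim\gamma$ is independent of an arbitrary random vector $Z$. For every Borel set $S\subseteq\R^d$ and $1\le r\le d$,
\begin{equation}\label{eq:jac}
 \int_S\ \sup_{W\ S\text{-bounded}}\ \prod_{i=1}^r\tau_i(\nabla W(x))\,dQ(x)\le(3k)^r .
\end{equation}
Consequently there is a Borel function $A_S\ge0$ with $\int_SA_S\,dQ\le1$ such that, for every $x\in S$ and every $S$-bounded $W$,
\begin{equation}\label{eq:split}
 \nabla W(x)=J_1+J_2,\qquad \|J_1\|_*\le6k\,A_S(x),\qquad\|J_2\|_F\le12k .
\end{equation}
\end{proposition}

At a typical point of $S$ we have $A_S\lesssim1/Q(S)$. The mass of $S$ therefore enters only through $J_1$, while the dimension will enter through $J_2$. The supremum in \eqref{eq:jac} is inside the integral, which allows the map to depend on the point.

The proposition has two close predecessors. \citet{kane} compares a fixed tuple of Gaussian polynomials with the wedge product of their gradients, and we borrow from that line of work the device of rotating among independent Gaussian vectors. In pluripotential theory, \citet{bedford} and \citet{baran} relate gradients of bounded polynomials to the equilibrium measure of a compact set. Lemma~\ref{lem:sphere} is a spherical inequality of their type, for which we give an elementary proof.

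\section{The Weakest Directions of a Capped Source}\label{sec:profile}
Call $Q$ \emph{smoothed log-concave} if it is the law of $Z+g$, with $Z$ log-concave (possibly constant) and $g\sim\gamma$ independent of $Z$. Let $\kappa$ be its Poincar\'e constant, the least number such that $\operatorname{Var}_Qf\le\kappa\,\E_Q|\nabla f|^2$ for all smooth $f$. Always $\kappa\ge1$, and $\kappa=1$ for $\gamma$.

\begin{theorem}[Sums of inverse eigenvalues]\label{thm:profile}
For every smoothed log-concave $Q$, every $P\in\Sa$ and every $1\le m\le D$,
\[
 H_m(P)\le(Ck)^{4k}\kappa^k\,\Psi_m(\alpha).
\]
For $Q=\gamma$, the slab of mass $\alpha$ satisfies $H_m\ge c_k\Psi_m(\alpha)$ for all $m$ simultaneously. For every smoothed log-concave $Q$, some $P\in\Sa$ has $H_D(P)\ge c_k(d^k+\alpha^{-2k})$.
\end{theorem}

\paragraph{Reading individual eigenvalues from the sums.}
Take $Q=\gamma$. The case $m=1$ recovers the order of \eqref{eq:kzz}. Since $1/\lambda_m\le H_m/m$, all but $\alpha^{-2}(d+\alpha^{-2})^{k-1}$ of the eigenvalues exceed a constant $c_k$. There is also a bound free of the ambient dimension, $H_m\le C_k(\alpha^{-2k}+m\alpha^{-2(k-1)})$.

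\subsection*{Proof outline for Theorem~\ref{thm:profile}}
\paragraph{The weak directions form one bounded map.}
Let $p_1,\dots,p_m$ be the first $m$ eigenfunctions, orthonormal under $Q$, and put $F=(p_i/\lambda_i)_{i\le m}$. Both $\E_P|F|^2$ and $\E_Q\sum_ip_iF_i$ equal $H_m$. The first identity shows that $|F|\le\sqrt{2H_m}$ on a set $S$ of target mass at least $\alpha/2$. The second expression is a sum of averages of $\langle T_j,\nabla^jF\rangle$, for fixed tensors $T_j$ of controlled norm.

\paragraph{Each derivative costs either $\sqrt d$ or $1/\alpha$.}
A contraction of $\nabla^{j+1}F$ is the divergence of a vector field whose coordinates are contractions of $\nabla^jF$. A divergence is the trace of a Jacobian. By \eqref{eq:split}, a field bounded by one has divergence at most $\|J_1\|_*+\sqrt d\,\|J_2\|_F=O_k(1/\alpha+\sqrt d)$ on most of $S$. We repeat this $k$ times and discard a small part of $S$ each time. Keeping track of both the Frobenius and operator norms of $T_j$ produces the minima in \eqref{eq:psi}. The result is $H_m\le C_k\kappa^{k/2}\sqrt{H_m\Psi_m}$. Appendix~\ref{app:profile} carries this out.

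\subsection{The excess of the full trace over its unshifted value}
Without a shift, $H_D=D$. The next theorem determines the order of the worst relative excess. Put
\begin{equation}\label{eq:omega}
 \omega(\alpha)=\sqrt{\frac{\log(1/\alpha)}{d}}+\frac1{\alpha^2d}+\frac1{(\alpha^2d)^k}.
\end{equation}

\begin{theorem}[Relative excess]\label{thm:excess}
For $Q=\gamma$, all $d\ge1$ and all $0<\alpha\le1/2$,
\[
 1+c_k\,\omega(\alpha)\ \le\ \sup_{P\in\Sa}\frac{H_D(P)}{D}\ \le\ 1+C_k\,\omega(\alpha).
\]
\end{theorem}

A centered ball produces the first term of \eqref{eq:omega} by slightly lowering the average eigenvalue. The slab produces the other two. For the upper bound, a Hermite expansion shows that only $O_k(d^{k-1}/\alpha)$ eigenvalues fall below $1/2$. Theorem~\ref{thm:profile}, applied with this value of $m$, bounds their total contribution (Appendix~\ref{app:excess}).

\section{Minimax Risk from a Finite Source Sample}\label{sec:risk}
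Ordinary least squares minimizes $\sum_i(Y_i-q(X_i))^2$ over $q\in V$. It uses no information about $P$, $Q$ or $\alpha$.

\begin{theorem}[Minimax transfer risk]\label{thm:risk}
Let $Q$ be smoothed log-concave, let $V\subseteq\Pk$ have dimension $m$, and let $n\ge C_km$. Ordinary least squares attains $\mathfrak M_n(V)$, and the following hold.
\begin{enumerate}
\item[(a)] $\mathfrak M_n(V)\le C_k\kappa^k\sigma^2\Psi_m(\alpha)/n$. For $Q=\gamma$ and each $m$, some $V$ has $\mathfrak M_n(V)\ge c_k\sigma^2\Psi_m(\alpha)/n$.
\item[(b)] For the full model,
\[
 c_k\frac{\sigma^2(d^k+\alpha^{-2k})}{n}\le\mathfrak M_n(\Pk)\le C_k\kappa^k\frac{\sigma^2(d^k+\alpha^{-2k})}{n}.
\]
\item[(c)] For the full model and $Q=\gamma$,
\[
 1+c_k\,\omega(\alpha)\le\frac{\mathfrak M_n(\Pk)}{\sigma^2D/n}\le1+C_k\Big(\omega(\alpha)+(D/n)^{1/4}\Big).
\]
\end{enumerate}
The upper bounds hold for any noise with conditional mean zero and conditional variance at most $\sigma^2$.
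\end{theorem}

Even when $P=Q$, no estimator has worst-case risk below $\sigma^2D/n$. Now fix $k$ and let $n/D\to\infty$. Since $\omega(\alpha)\to0$ exactly when $\alpha\sqrt d\to\infty$, part (c) gives
\[
 \mathfrak M_n(\Pk)=(1+o(1))\frac{\sigma^2D}{n}\quad\Longleftrightarrow\quad\alpha\sqrt d\to\infty .
\]

\paragraph{Why the required sample size does not involve $\alpha$.}
Under $P$, a polynomial may owe most of its mean square to a rare event that the sample misses. We therefore avoid comparing the sample and population design matrices. Instead we follow the trace of the inverse design matrix as points are added, as in \citet{bss} and \citet{sv}. Its expected decrease is an average under a reweighting of $P$ that discounts points of high leverage. This reweighted law is another capped source, so the population theorems apply to it. A sample compression argument shows that its cap is only slightly larger (Appendix~\ref{app:sample}).

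\section{Discussion}\label{sec:discussion}
\paragraph{What does a large amplification factor imply for learning?}
The factor $\alpha^{-2k}$ describes an error placed in the weakest direction. Label noise places only a small share of its energy there. As an illustration, let Gaussian covariates determine a binary treatment by any rule, even a deterministic one, under which each arm has probability at least $\alpha$. Suppose both mean outcomes lie in $\Pk$. If $\alpha\sqrt d\to\infty$ and the arm sizes satisfy $n_0,n_1\gg D$, then the difference of the two least-squares fits estimates the conditional treatment effect with risk at most $(1+o(1))\sigma^2D(1/n_0+1/n_1)$. This is the leading risk of the same estimator in a randomized trial, although the arms need not overlap.

\paragraph{Which assumptions does the result need?}
The model must be correctly specified. On the slab, a model error of size $\delta$ can imitate $\delta(x_1/t)^k$, so approximation error can suffer the full amplification in \eqref{eq:kzz}. Our bounds are sharp in $d,m,\alpha,\sigma$ and $n$ at fixed degree. We have not determined their sharp dependence on $k$.

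\paragraph{What remains open for other targets?}
If $Z$ is log-concave with covariance at most $CI$, then $\kappa\le C'\log(d+1)$ \citep{klartag}. Theorem~\ref{thm:risk}(b) is then sharp up to a factor $O_k(\log^k(d+1))$. The Gaussian component of $Q$ is used in Proposition~\ref{prop:jac}. Inequality \eqref{eq:kzz} holds without it, and we do not know whether the additive rate holds for every log-concave target.

\paragraph{Research disclosure.}
This paper was written by an AI system. It relies on no numerical experiments, and its proofs have not been machine-checked.

\clearpage
\appendix
\section*{Guide to the Appendices}
\begin{description}
\item[Population estimates (A--C).] Appendix~\ref{app:jac} proves Proposition~\ref{prop:jac}. Appendix~\ref{app:profile} iterates it to prove Theorem~\ref{thm:profile}. Appendix~\ref{app:excess} proves Theorem~\ref{thm:excess}.
\item[Finite samples (D).] Appendix~\ref{app:sample} proves Theorem~\ref{thm:risk}.
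\end{description}
Beyond textbook facts, the proofs use one published result, the Carbery--Wright inequality stated in \eqref{eq:cw}.

\section{The Determinant Bound for Jacobians}\label{app:jac}
We first work on the unit sphere $\mathbb S^r\subset\R^{r+1}$, $r\ge1$. Write $du$ for surface measure, $\mu_r$ for uniform probability and $v_r$ for the volume of the unit ball of $\R^r$. The duplication formula for the gamma function gives
\begin{equation}\label{eq:volumes}
 |\mathbb S^r|\,v_r=2(2\pi)^r/r! .
\end{equation}
If $J$ is the derivative of a map $W$ along the sphere at $u$, put $\operatorname{Jac}W(u)=\det(J^\top J)^{1/2}$. All suprema over maps in this appendix are suprema of continuous functions. They are therefore lower semicontinuous and Borel.

\begin{lemma}[Jacobians on a subset of the sphere]\label{lem:sphere}
For a Borel set $\Omega\subseteq\mathbb S^r$, let $\Delta_\Omega(u)$ be the supremum of $\operatorname{Jac}W(u)$ over all $\Omega$-bounded maps $W$ on $\R^{r+1}$. Then $\int_\Omega\Delta_\Omega\,d\mu_r\le(2k)^r$.
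\end{lemma}
\begin{proof}
We may assume $\mu_r(\Omega)>0$. A polynomial that is not identically zero on the sphere vanishes only on a null set. Thus $L^2(\Omega,du)$ gives an inner product on the polynomials of degree at most $N$ restricted to $\mathbb S^r$. Let
\[
 K_N(u)=\sup_{q\ne0,\ \deg q\le N}\frac{q(u)^2}{\int_\Omega q^2}.
\]
This is the sum of squares of an orthonormal basis, so its integral is the dimension of the space:
\begin{equation}\label{eq:dimension}
 \int_\Omega K_N\,du=\binom{N+r}{r}+\binom{N+r-1}{r}=(2+o(1))\frac{N^r}{r!}\qquad(N\to\infty).
\end{equation}
We show that a large Jacobian at a point makes $K_N$ large there.

Fix $u_0\in\Omega$ and an $\Omega$-bounded $W$ with $\operatorname{Jac}W(u_0)>0$. Project $W$ orthogonally onto the range of its derivative $J$ at $u_0$. This preserves the bound and the derivative, so we may assume that $W$ takes values in $\R^r$ and $J$ is invertible. For $\zeta$ in the unit ball of $\R^r$, put
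\[
 p_\zeta(u)=\tfrac12\,\zeta^\top\big(W(u)-W(u_0)\big).
\]
Then $|p_\zeta|\le1$ on $\Omega$ and $p_\zeta(u_0)=0$. Let $M$ be a multiple of four. The Chebyshev polynomial of degree $M$ then satisfies $\mathsf T_M(t)=\cos(M\arcsin t)$ on $[-1,1]$. Fix $\varepsilon>0$, put $\ell=\lceil\varepsilon M\rceil$, and write $\theta$ for the geodesic distance from $u$ to $u_0$. With $\zeta$ uniform on the ball, define
\[
 f_M(u)=\E_\zeta\mathsf T_M(p_\zeta(u)),\qquad
 b_M(u)=\left(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\right)^{2r},\qquad q_M=b_Mf_M .
\]
The factor $b_M$ is a power of the Fej\'er kernel. It is a polynomial of degree $r(\ell-1)$ in $\cos\theta=u^\top u_0$. Hence $q_M$ has degree at most $N_M=\lfloor(k+r\varepsilon)M\rfloor$, and $q_M(u_0)=1$.

Use normal coordinates $u=\exp_{u_0}(w/M)$, $|w|<\pi M$. Surface measure has density at most $M^{-r}$ in these coordinates. Since $|f_M|\le1$ on $\Omega$,
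\[
 M^r\int_\Omega q_M^2\,du\le\int_{|w|<\pi M}b_M^2\min\{1,f_M^2\}\,dw .
\]
The inequality $\sin(\theta/2)\ge\theta/\pi$ gives $b_M\le\min\{1,(\pi/(\varepsilon|w|))^{2r}\}$, which is integrable on $\R^r$. For fixed $w$ we have $Mp_\zeta(u)\to\zeta^\top Jw/2$ uniformly in $\zeta$. Therefore $f_M(u)\to\chi(w):=\E_\zeta\cos(\zeta^\top Jw/2)$. The reverse Fatou lemma and Plancherel's theorem give
\[
 \limsup_{M\to\infty}M^r\int_\Omega q_M^2\,du\le\int_{\R^r}\chi(w)^2\,dw=\frac{2^r}{|\det J|}\cdot\frac{(2\pi)^r}{v_r}.
\]
Use $q_M$ in the definition of $K_{N_M}(u_0)$ and take the supremum over $W$. For every $u_0\in\Omega$,
\[
 \liminf_{M\to\infty}M^{-r}K_{N_M}(u_0)\ge\frac{v_r}{(4\pi)^r}\,\Delta_\Omega(u_0).
\]
Fatou's lemma and \eqref{eq:dimension} now yield $v_r(4\pi)^{-r}\int_\Omega\Delta_\Omega\,du\le2(k+r\varepsilon)^r/r!$. Let $\varepsilon\downarrow0$ and use \eqref{eq:volumes}.
\end{proof}

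\begin{proof}[Proof of Proposition~\ref{prop:jac}]
Write $\Theta_r(x)$ for the integrand in \eqref{eq:jac}. It depends on $S$ and not on $Q$. Polynomial degree is preserved by translation. By conditioning on $Z$ and translating $S$, it therefore suffices to prove \eqref{eq:jac} for $Q=\gamma$.

Let $G=(g_0,\dots,g_r)$ have independent columns of law $\gamma$, and put $\Omega_G=\{u\in\mathbb S^r:Gu\in S\}$. If $W$ is $S$-bounded, then $W\circ G$ is $\Omega_G$-bounded. Let $\Delta(G,u)$ be the supremum of $\operatorname{Jac}(W\circ G)(u)$ over $S$-bounded $W$. For every $G$, Lemma~\ref{lem:sphere} gives
\[
 \int\mathbf1_S(Gu)\,\Delta(G,u)\,d\mu_r(u)\le(2k)^r .
\]
Multiplying $G$ on the right by an orthogonal matrix preserves its law. The expectation of the integrand therefore does not depend on $u$. At the first coordinate vector $e_0$ we obtain
\begin{equation}\label{eq:pole}
 \E\big[\mathbf1_S(g_0)\,\Delta(G,e_0)\big]\le(2k)^r .
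\end{equation}

Condition on $g_0=x$, fix an $S$-bounded $W$, and put $J=\nabla W(x)$. The spherical derivative of $W\circ G$ at $e_0$ has columns $Jg_1,\dots,Jg_r$. Its Jacobian is $\prod_{i\le r}|\Pi_iJg_i|$, where $\Pi_i$ projects orthogonally to $Jg_1,\dots,Jg_{i-1}$. Since $J-\Pi_iJ$ has rank at most $i-1$, the Eckart--Young theorem gives $\|\Pi_iJ\|_F\ge\tau_i(J)$. For any fixed matrix $B$, concavity of the square root in a singular basis gives $\E|Bg|\ge\sqrt{2/\pi}\,\|B\|_F$. Integrating $g_r,\dots,g_1$ in that order yields
\[
 \E[\Delta(G,e_0)\mid g_0=x]\ge(2/\pi)^{r/2}\prod_{i\le r}\tau_i(J).
\]
Take the supremum over $W$ and substitute in \eqref{eq:pole}. This gives $\int_S\Theta_r\,d\gamma\le(\sqrt{2\pi}\,k)^r\le(3k)^r$.

For the splitting, put $b=6k$ and $A_S=\sum_{r=1}^db^{-r}\Theta_r$. Then $\int_SA_S\,dQ\le\sum_r2^{-r}\le1$. Given $J=\nabla W(x)$, let $r$ be the number of indices with $\tau_i(J)\ge2b$. Let $J_1$ consist of the $r$ leading terms of the singular value decomposition, and put $J_2=J-J_1$. Then $\|J_2\|_F=\tau_{r+1}(J)<2b$. If $r=0$, then $J_1=0$. Otherwise, a sum of numbers that are all at least two is at most their product, so
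\[
 \|J_1\|_*\le b\sum_{i\le r}\frac{\tau_i(J)}b\le b\prod_{i\le r}\frac{\tau_i(J)}b\le b\,A_S(x).\qedhere
\]
\end{proof}

\section{Sums of Inverse Eigenvalues}\label{app:profile}
Lemma~\ref{lem:div} turns the splitting into a bound on divergences. Lemma~\ref{lem:derivatives} iterates that bound. Throughout, $Q$ is smoothed log-concave.

\begin{lemma}[Divergence bound]\label{lem:div}
Let $W:\R^d\to\R^d$ have degree at most $k$. Suppose that a matrix $B$ and a number $t\ge0$ satisfy
\[
 |v^\top W(y)|\le\min\{|Bv|,\ t|v|\}\qquad(y\in S,\ v\in\R^d).
\]
Then $|\operatorname{div}W(x)|\le9k\,\big(tA_S(x)+2\|B\|_F\big)$ at every $x\in S$ with $A_S(x)<\infty$.
\end{lemma}
\begin{proof}
Replace $B$ by $(B^\top B)^{1/2}$. Let $B_\varepsilon$ have the same eigenvectors, with each eigenvalue $s$ replaced by $\min\{s,t\}+\varepsilon$. Split $v=v'+v''$ between the eigenspaces with $s\le t$ and those with $s>t$. On $S$,
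\[
 |v^\top W|\le|Bv'|+t|v''|\le\sqrt2\,|B_\varepsilon v| .
\]
Thus $W'=B_\varepsilon^{-1}W/\sqrt2$ is $S$-bounded. Apply \eqref{eq:split} to $W'$:
\[
 |\operatorname{div}W(x)|=\sqrt2\,|\tr(B_\varepsilon\nabla W'(x))|\le\sqrt2\,\big(6kA_S(x)\|B_\varepsilon\|_{\op}+12k\|B_\varepsilon\|_F\big).
\]
Let $\varepsilon\downarrow0$ and use $6\sqrt2<9$.
\end{proof}

We regard a tensor $T\in\R^m\otimes(\R^d)^{\otimes j}$ as an $m\times d^j$ matrix, and put
\[
 w_s(T)=\min\{\|T\|_F,\ d^{s/2}\|T\|_{\op}\}.
\]

\begin{lemma}[Higher derivatives]\label{lem:derivatives}
Let $Q(S)>0$, put $A=2k/Q(S)$, and let $F:\R^d\to\R^m$ be $S$-bounded. There are Borel sets $S=S_0\supseteq\dots\supseteq S_k$, each of mass at least $Q(S)/2$, such that
\begin{equation}\label{eq:derivatives}
 |\langle T,\nabla^jF(x)\rangle|\le(27k)^j\sum_{s=0}^jA^{j-s}w_s(T)
\end{equation}
for all $0\le j\le k$, all $x\in S_j$ and all $T\in\R^m\otimes(\R^d)^{\otimes j}$.
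\end{lemma}
\begin{proof}
Put $S_{j+1}=\{x\in S_j:A_{S_j}(x)\le A\}$. By Markov's inequality each step removes mass at most $1/A$, so $k$ steps remove at most $Q(S)/2$.

For $j=0$ we have $w_0(T)=|T|$, and \eqref{eq:derivatives} restates the bound on $F$. Assume \eqref{eq:derivatives} for some $j<k$, and take a nonzero $T\in\R^m\otimes(\R^d)^{\otimes(j+1)}$. Let $T(v)$ be its contraction with $v$ in the last factor. Define a polynomial vector field by
\[
 v^\top W(y)=\langle T(v),\nabla^jF(y)\rangle,\qquad\text{so that}\qquad\operatorname{div}W=\langle T,\nabla^{j+1}F\rangle .
\]
With $a_s=(27k)^jA^{j-s}$, the induction hypothesis gives $|v^\top W(y)|\le\sum_{s=0}^ja_sw_s(T(v))$ for every $y\in S_j$ and every $v$. We bound this sum in two ways.

First, $\|T(v)\|_F\le\|T\|_F|v|$ and $\|T(v)\|_{\op}\le\|T\|_{\op}|v|$. The sum is therefore at most $t|v|$, where $t=\sum_sa_sw_s(T)$.

Second, $w_s(T(v))\le|B_sv|$ for either of the two linear maps $B_sv=T(v)$ and $B_sv=d^{s/2}\|T\|_{\op}\,v$. Their Frobenius norms are $\|T\|_F$ and $d^{(s+1)/2}\|T\|_{\op}$. Choose the one with smaller norm, so that $\|B_s\|_F=w_{s+1}(T)$. By Cauchy--Schwarz,
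\[
 \Big(\sum_sa_s|B_sv|\Big)^2\le\Big(\sum_sa_s\|B_s\|_F\Big)\sum_s\frac{a_s|B_sv|^2}{\|B_s\|_F}.
\]
The right side is a nonnegative quadratic form $|Bv|^2$. Taking its trace gives $\|B\|_F=\sum_sa_sw_{s+1}(T)$.

Apply Lemma~\ref{lem:div} on $S_j$. For $x\in S_{j+1}$,
\[
 |\operatorname{div}W(x)|\le9k(27k)^j\left(\sum_{s=0}^jA^{j+1-s}w_s(T)+2\sum_{s=1}^{j+1}A^{j+1-s}w_s(T)\right).
\]
This implies \eqref{eq:derivatives} for $j+1$.
\end{proof}

We need the following case of \citet[Thm.~8]{cw}. If $Q$ is log-concave, $q$ is a real polynomial of degree at most $j\ge1$, and $Q(E)>0$, then
\begin{equation}\label{eq:cw}
 \E_Q|q|\le\big(Cj/Q(E)\big)^j\sup_E|q| .
\end{equation}
It applies to our targets because convolution preserves log-concavity.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Upper bound.} Let $p_1,\dots,p_m$ be $Q$-orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_m$. Put $H=H_m(P)$ and $F_i=p_i/(\lambda_i\sqrt{2H})$. Then
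\begin{equation}\label{eq:two}
 \E_P|F|^2=\tfrac12,\qquad\sum_i\E_Q[p_iF_i]=\sqrt{H/2}.
\end{equation}
The set $S=\{|F|\le1\}$ has $P(S)\ge1/2$, so $Q(S)\ge\alpha/2$. Lemma~\ref{lem:derivatives} applies with $A\le4k/\alpha$.

For $f\in\Pk$ put $\Lambda f=(\kappa^{j/2}\E_Q\nabla^jf)_{j=0}^k\in\bigoplus_j(\R^d)^{\otimes j}$. Apply $\E_Qf^2\le(\E_Qf)^2+\kappa\E_Q|\nabla f|^2$ to $f$ and then to its partial derivatives. This gives $\|f\|_{L^2(Q)}\le|\Lambda f|$. Define a linear map $T$ into $\R^m$ by $T\Lambda f=(\E_Q[p_if])_{i\le m}$ on the range of $\Lambda$, and by zero on its orthogonal complement. Bessel's inequality gives $\|T\|_{\op}\le1$. Each block $T_j$ of $T$ thus has operator norm at most one and rank at most $m$, so $w_s(T_j)\le\min\{m,d^s\}^{1/2}$. Moreover,
\[
 \sum_i\E_Q[p_iF_i]=\sum_{j=0}^k\kappa^{j/2}\,\E_Q\langle T_j,\nabla^jF\rangle .
\]
The polynomial $\langle T_j,\nabla^jF\rangle$ has degree at most $k-j$ and is bounded on $S_j$ by \eqref{eq:derivatives}. It is constant when $j=k$. Otherwise apply \eqref{eq:cw} with $E=S_j$. In both cases,
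\[
 |\E_Q\langle T_j,\nabla^jF\rangle|\le(CA)^{k-j}(27k)^j\sum_{s=0}^jA^{j-s}\min\{m,d^s\}^{1/2}.
\]
Sum over $j$ and use \eqref{eq:two}, $\kappa\ge1$ and $A\le4k/\alpha$:
\[
 \sqrt{H/2}\le(Ck)^{2k}\kappa^{k/2}\sum_{s=0}^k\alpha^{-(k-s)}\min\{m,d^s\}^{1/2}.
\]
Squaring and applying Cauchy--Schwarz to the $k+1$ terms proves the upper bound.

\emph{The Gaussian slab.} Let $\gamma(|x_1|\le t)=\alpha\le1/2$. Then $t<0.7$. The normal density exceeds $1/4$ on $[-t,t]$, so also $t\le2\alpha$. For $0\le s\le k$, consider the polynomials $x_1^{k-s}q(x_2,\dots,x_d)$ with $\deg q\le s$. They form a space of dimension $\binom{d-1+s}{s}\ge d^s/s!$. By independence, $\E_Pp^2\le t^{2(k-s)}\E_\gamma p^2$ on this space. The min--max principle gives $H_m\ge(2\alpha)^{-2(k-s)}\min\{m,d^s/s!\}$. Averaging over $s$ gives $H_m\ge c_k\Psi_m$.

\emph{A general target.} The source $P=Q$ has $H_D=D\ge d^k/k!$. Let $\varsigma^2=\operatorname{Var}_Qx_1$. By Chebyshev's inequality, $x_1$ lies in some interval of length $4\varsigma$ with probability at least $3/4$. Cut this interval into $\lfloor3/(4\alpha)\rfloor\ge3/(8\alpha)$ equal parts. One part has mass at least $\alpha$ and length at most $11\alpha\varsigma$. Condition on it and let $z$ be its midpoint. The polynomial $p=(x_1-z)^k$ has $\E_Pp^2\le(11\alpha\varsigma)^{2k}$ and $\E_Qp^2\ge\varsigma^{2k}$. Hence $H_D\ge(11\alpha)^{-2k}$. One of these two sources gives the claim.
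\end{proof}

\section{The Relative Excess for a Gaussian Target}\label{app:excess}
Let $h_a$, for multi-indices $a$ of total degree $|a|$, be the orthonormal Hermite polynomials. The matrix $M=(\E_Ph_ah_b)_{|a|,|b|\le k}$ has eigenvalues $\lambda_i$. Put $L=\log(1/\alpha)$.

\begin{lemma}[First two moments of the spectrum]\label{lem:hermite}
There is a number $\nu\asymp_kd^{k-1}$ such that every $P\in\Sa$ satisfies
\[
 \|M-I\|_F^2\le C_kd^{k-1}/\alpha,\qquad D-\tr M=\nu\,\E_P(d-|x|^2)+O_k(d^{k-1}\alpha^{-1/2}).
\]
\end{lemma}
\begin{proof}
Put $f=dP/d\gamma-1$ and $\hat f(c)=\E_\gamma[fh_c]$. Then $\hat f(0)=0$ and $\sum_c\hat f(c)^2\le1/\alpha$. The product formula for Hermite polynomials has the form
\[
 h_ah_b=\sum_{e\le a,\ e\le b}\beta(a,b,e)\,h_{a+b-2e}.
\]
For $|a|,|b|\le k$ it has at most $2^k$ terms, and $0\le\beta\le C_k$. Therefore
\[
 \|M-I\|_F^2\le C_k\sum_{a,b,e}\hat f(a+b-2e)^2 .
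\]
Fix $c\ne0$ with $|c|\le2k$. A triple with $a+b-2e=c$ is determined by $e$ and the decomposition $c=(a-e)+(b-e)$. There are at most $4^k$ decompositions. One of the two parts is nonzero, so $|e|\le k-1$, which leaves at most $C_kd^{k-1}$ choices for $e$. This proves the first bound.

For the second, $\tr M-D=\E_\gamma[fK]$, where $K=\sum_{|a|\le k}h_a^2=\sum_{|c|\le k}\beta_ch_{2c}$. Only indices $a\ge c$ contribute to $\beta_c$, so $0\le\beta_c\le C_kd^{k-|c|}$. Since $\E_\gamma[h_a^2(x_1^2-1)]=2a_1$, the terms with $|c|=1$ sum to $\nu(|x|^2-d)$, where $\nu=\sum_{|a|\le k}a_1\asymp_kd^{k-1}$. The terms with $|c|\ge2$ have total squared norm at most $C_k\sum_{j=2}^kd^jd^{2k-2j}\le C_kd^{2k-2}$. Cauchy--Schwarz bounds their inner product with $f$ by $C_kd^{k-1}\alpha^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
Write $R=\sup_PH_D(P)$ and $B=d^{k-1}\alpha^{-2}+\alpha^{-2k}$. Since $D\asymp_kd^k$, we must show that $R-D\asymp_kd^{k-1/2}\sqrt L+B$.

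\emph{Upper bound.} Summing $1/\lambda-1=(1-\lambda)+(1-\lambda)^2/\lambda$ gives
\begin{equation}\label{eq:expand}
 H_D-D=(D-\tr M)+\sum_i\frac{(1-\lambda_i)^2}{\lambda_i}.
\end{equation}
The number $m$ of eigenvalues below $1/2$ is at most $4\|M-I\|_F^2$. The last sum is at most $2\|M-I\|_F^2+H_m$, with $H_0=0$. Since $\Psi_m\le m+kB$, Theorem~\ref{thm:profile} and Lemma~\ref{lem:hermite} bound it by $C_kB$.

For $t>0$ we have $\E_\gamma e^{t(d-|x|^2)}=e^{td}(1+2t)^{-d/2}\le e^{dt^2}$. Jensen's inequality and the cap give $t\,\E_P(d-|x|^2)\le L+dt^2$. Taking $t=\sqrt{L/d}$ yields $\E_P(d-|x|^2)\le2\sqrt{dL}$. Lemma~\ref{lem:hermite} then bounds the first term of \eqref{eq:expand} by $C_k(d^{k-1/2}\sqrt L+B)$.

\emph{The slab gives $R-D\ge c_kB$.} The trace $H_D$ equals $\sum_q\E_\gamma q^2$ over any $P$-orthonormal basis of $\Pk$. For the slab, use the basis $\pi_i(x_1)h_c(x_2,\dots,x_d)$ with $i+|c|\le k$. Here the $\pi_i$ are the orthonormal polynomials of the truncated first coordinate. The monic orthogonal polynomial of degree $i$ has $L^2(P)$ norm at most that of $x_1^i$. Thus $\pi_i$ has leading coefficient at least $t^{-i}$, and $\E_\gamma\pi_i^2\ge i!\,t^{-2i}$. Since $\pi_0=1$, $t^2<1/2$ and $t\le2\alpha$,
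\[
 H_D-D=\sum_{i+|c|\le k}(\E_\gamma\pi_i^2-1)\ge\frac12\sum_{i=1}^kt^{-2i}\frac{d^{k-i}}{(k-i)!}\ge c_kB .
\]

\emph{The ball gives the remaining term.} Let $C_1$ be a large absolute constant. If $d\le C_1\alpha^{-2}$, then $\sqrt{dL}\le\sqrt{C_1}\,\alpha^{-2}$, and the slab bound suffices. Otherwise let $P$ be $\gamma$ conditioned on the centered ball of mass $\alpha$. The median of $\chi_d^2$ is below $d$, so $|x|^2\le d$ on this ball. Let $z$ be the upper $\alpha/2$ quantile of the standard normal law, so that $z\ge c\sqrt L$. The Berry--Esseen theorem gives
\[
 \gamma\big(|x|^2\le d-z\sqrt{2d}\big)\ge\alpha/2-C/\sqrt d\ge\alpha/4 .
\]
Hence $\E_P(d-|x|^2)\ge z\sqrt{2d}/4$. By \eqref{eq:expand} and Lemma~\ref{lem:hermite}, $R-D\ge c_kd^{k-1/2}\sqrt L-C_kB$. Adding a sufficiently large multiple of the slab bound completes the proof.
\end{proof}

\section{From Population Traces to Finite Samples}\label{app:sample}
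Let $\phi:\R^d\to\R^m$ list a $Q$-orthonormal basis of $V$. Put
\[
 M_P=\E_P\phi\phi^\top,\qquad R_V(\alpha)=\sup_{P\in\Sa}\tr M_P^{-1},\qquad G_i=\sum_{j\le i}\phi(X_j)\phi(X_j)^\top .
\]
Eigenvalue interlacing gives $\tr M_P^{-1}\le H_m(P)$. A nonzero polynomial vanishes on a null set, so any $m$ of the vectors $\phi(X_j)$ are almost surely independent. For $i\ge m$ define
\[
 \ell_i(x)=\phi(x)^\top G_i^{-1}\phi(x),\qquad\rho_i=\int\frac{dP}{1+\ell_i}\in(0,1].
\]
Since $G_i$ increases with $i$, so does $\rho_i$.

\begin{lemma}[Decrease of the inverse trace]\label{lem:drift}
For $P\in\Sa$ and $m\le N<n$,
\[
 \E\tr G_n^{-1}\le\frac1{n-N}\,\E\frac{R_V(\alpha\rho_N)}{\rho_N}.
\]
\end{lemma}
\begin{proof}
Write $\Phi_i=\tr G_i^{-1}$, and let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Given $\mathcal F_i$, the law $P_i$ with $dP_i/dP=1/(\rho_i(1+\ell_i))$ belongs to $\mathcal S_{\alpha\rho_i}$. The Sherman--Morrison formula and Cauchy--Schwarz give
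\[
 \Phi_i-\E[\Phi_{i+1}\mid\mathcal F_i]=\int\frac{|G_i^{-1}\phi|^2}{1+\ell_i}\,dP=\rho_i\tr(G_i^{-2}M_{P_i})\ge\frac{\rho_i\,\Phi_i^2}{\tr M_{P_i}^{-1}} .
\]
For $i\ge N$ the last expression is at least $\Phi_i^2/\Gamma$, where $\Gamma=R_V(\alpha\rho_N)/\rho_N$ is finite and $\mathcal F_N$-measurable. The numbers $y_i=\E[\Phi_i\mid\mathcal F_N]$ are positive and at most $\Phi_N$. By Jensen's inequality, $y_{i+1}\le y_i-y_i^2/\Gamma$, and hence $1/y_{i+1}\ge1/y_i+1/\Gamma$. Thus $y_n\le\Gamma/(n-N)$. Take expectations.
\end{proof}

The next proof combines the exchange step for determinant maximization \citep{fedorov,madan} with the counting argument for sample compression \citep{lw}.

\begin{lemma}[The reweighting retains most of the source]\label{lem:compress}
For integers $m\le s<N$ and any $0<q<N-s$,
\[
 \E\rho_N^{-q}\le\Big(1-\frac m{s+1}\Big)^{-q}\binom Ns^{q/(N-s)}\frac{N-s}{N-s-q}.
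\]
\end{lemma}
\begin{proof}
Put $\vartheta=1-m/(s+1)$. For $I\subset\{1,\dots,N\}$ of size $s$, let
\[
 G_I=\sum_{i\in I}\phi(X_i)\phi(X_i)^\top,\qquad\ell_I=\phi^\top G_I^{-1}\phi,\qquad E_I=\{x:\vartheta(1+\ell_I(x))\le1\}.
\]
Choose $I_*$ to maximize $\det G_I$. Adding an index $j\notin I_*$ multiplies the determinant by $1+\ell_{I_*}(X_j)$. The leverages of the resulting $s+1$ points sum to $m$. Removing the point of least leverage therefore multiplies the determinant by at least $\vartheta$. Maximality forces $X_j\in E_{I_*}$ for every $j\notin I_*$.

Let $U=P(E_{I_*})$. For a fixed $I$, the points outside $I$ are independent of $E_I$. A union bound over $I$ gives $\Pr(U\le u)\le\binom Nsu^{N-s}$. Thus $U$ stochastically dominates $\binom Ns^{-1/(N-s)}\Upsilon^{1/(N-s)}$, with $\Upsilon$ uniform on $[0,1]$. Finally $G_N\succeq G_{I_*}$ gives $\rho_N\ge\vartheta U$. Integrating $\Upsilon^{-q/(N-s)}$ proves the claim.
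\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We first recall the standard exact formula for the risk \citep{mourtada,pathak}. Given the inputs, least squares is unbiased, and its coefficient covariance is at most $\sigma^2G_n^{-1}$. Its target risk is therefore at most $\sigma^2\E\tr G_n^{-1}$. Conversely, under Gaussian noise and the prior $N(0,tI_m)$ on the coefficients, the Bayes risk is $\sigma^2\E\tr(G_n+\sigma^2t^{-1}I)^{-1}$. Let $t\to\infty$ and use monotone convergence. Together with convexity of the inverse trace, this gives
\begin{equation}\label{eq:exact}
 \mathfrak M_n(V)=\sigma^2\sup_{P\in\Sa}\E\tr G_n^{-1}\ \ge\ \frac{\sigma^2R_V(\alpha)}n .
\end{equation}
The three lower bounds follow from Theorems~\ref{thm:profile} and~\ref{thm:excess}. In part (a), take $V$ to be the span of the first $m$ eigenfunctions of the slab.

For the upper bounds, put $\eta=(m/n)^{1/4}$. The condition $n\ge C_km$ makes $\eta$ as small as we need in terms of $k$. Choose $s=\lceil m/\eta\rceil$, $N=\lceil\eta n\rceil$ and $q=2k+1$. Then
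\[
 \frac m{s+1}\le\eta,\qquad\frac sN\le2\eta^2,\qquad N-s\ge\frac N2\ge\frac1{2\eta^3},\qquad n-N\ge(1-2\eta)n .
\]
Also $(N-s)^{-1}\log\binom Ns\le2(s/N)\log(eN/s)\le C\eta$. Lemma~\ref{lem:compress} gives $\E\rho_N^{-2k-1}\le1+C_k\eta$. Suppose that a number $\bar R$ satisfies
\begin{equation}\label{eq:envelope}
 R_V(\alpha\rho)\le\rho^{-2k}\bar R\qquad(0<\rho\le1).
\end{equation}
Lemma~\ref{lem:drift} and \eqref{eq:exact} then give $\mathfrak M_n(V)\le(1+C_k\eta)\,\sigma^2\bar R/n$.

Since $\Psi_m(\alpha\rho)\le\rho^{-2k}\Psi_m(\alpha)$, Theorem~\ref{thm:profile} gives \eqref{eq:envelope} with $\bar R=C_k\kappa^k\Psi_m(\alpha)$. This proves (a), and the case $m=D$ proves (b).

For (c), the assumption $\alpha\le1/2$ gives $L=\log(1/\alpha)>1/2$. Hence $L+\log(1/\rho)\le L(1+2\log(1/\rho))\le L\rho^{-2}$, and so $\omega(\alpha\rho)\le\rho^{-2k}\omega(\alpha)$. Theorem~\ref{thm:excess} therefore gives \eqref{eq:envelope} with $\bar R=D(1+C_k\omega(\alpha))$. Multiplying by $1+C_k\eta$ and using $\eta\le1$ completes the proof.
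\end{proof}

\end{document}
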